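# A Short Proof of the Characterization of AGM Belief Contraction in Terms of Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno characterized AGM belief contraction by means of a Kripke belief relation and a Stalnaker-Lewis selection function. We give a short, self-contained proof. The union of the selections made at the believed states obeys Arrow's choice axiom, and both directions reduce to that axiom. We prove that every AGM contraction is representable in two senses: with selections from all events, for the formulas that fail somewhere in the model; and with selections from definable events, for all non-tautologies. With infinitely many atoms, one cannot always have both all events and all non-tautologies.

## 1 Introduction

An agent contracts her beliefs when she gives one of them up without acquiring any new ones. A physician who learns that a blood sample was mislabeled, for example, stops believing the diagnosis based on it, but does not conclude that the diagnosis was false. Alchourrón, Gärdenfors and Makinson [1] proposed eight postulates for the passage from a belief set $K$ to its contraction $K\div\phi$ by a formula $\phi$.

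Bonanno [4] connected these postulates with the conditionals of Stalnaker [14] and Lewis [11]. In his models, $\psi$ survives contraction by $\phi$ when the agent believes both $\psi$ and the conditional "if $\lnot\phi$ then $\psi$". His theorem says that the partial contraction given by any model extends to an AGM contraction, and that every AGM contraction is such an extension. The proof passes directly between five conditions on selection functions and the eight postulates, with separate cases for formulas that hold throughout the model.

We shorten the argument in three ways.

- We merge the selections made at the believed states into one choice function. The five conditions then give way to one equation, Arrow's axiom.
- We adjoin all truth assignments as states of last resort. This removes the separate cases at once, and each postulate takes a line or two.
- For the converse, we read the postulates as inclusions between sets of truth assignments. Arrow's axiom follows by intersecting one chain of inclusions with one event.

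No plausibility ordering or revision operator is constructed. The only outside result used is the compactness of propositional logic.

## 2 AGM contraction functions

Let $\Phi_0$ be the set of Boolean formulas over a non-empty countable set $\mathtt{At}$ of atoms, and let $Cn$ be classical consequence. A set $T\subseteq\Phi_0$ is *deductively closed* if $T=Cn(T)$ and *consistent* if $Cn(T)\ne\Phi_0$.

Let $K$ be consistent and deductively closed. An *AGM contraction function* based on $K$ assigns a set $K\div\phi\subseteq\Phi_0$ to each $\phi\in\Phi_0$, subject to the following postulates.

- **(K−1)** $K\div\phi$ is deductively closed.
- **(K−2)** $K\div\phi\subseteq K$.
- **(K−3)** $K\subseteq K\div\phi$ whenever $\phi\notin K$.
- **(K−4)** $\phi\notin K\div\phi$ unless $\phi$ is a tautology.
- **(K−5)** $K\subseteq Cn((K\div\phi)\cup\{\phi\})$ whenever $\phi\in K$.
- **(K−6)** $K\div\phi=K\div\psi$ whenever $\phi$ and $\psi$ are logically equivalent.
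- **(K−7)** $(K\div\phi)\cap(K\div\psi)\subseteq K\div(\phi\wedge\psi)$.
- **(K−8)** $K\div(\phi\wedge\psi)\subseteq K\div\phi$ whenever $\phi\notin K\div(\phi\wedge\psi)$.

## 3 The semantic characterization of AGM contraction

A *space* is a non-empty set $S$ of states with a valuation $V:\mathtt{At}\to2^S$. Formulas are evaluated classically at each state. The *truth set* $\Vert\phi\Vert$ consists of the states where $\phi$ holds. For $X\subseteq S$ put
$$Th(X)=\{\phi\in\Phi_0: X\subseteq\Vert\phi\Vert\}.$$
This set is deductively closed, it is consistent if $X\neq\varnothing$, and it can only shrink as $X$ grows.

**Definition 1** ([4]). A *model* $\langle S,s_@,\mathcal B,f,V\rangle$ consists of a space $(S,V)$, an actual state $s_@\in S$, a serial belief relation $\mathcal B$ on $S$, and a selection function $f$. The *events* are the subsets of $S$. Write $B=\mathcal B(s_@)$ for the non-empty set of states accessible from $s_@$. The function $f$ assigns a set $f(s,E)\subseteq S$ to each $s\in B$ and each non-empty event $E$; by convention, $f(s,\varnothing)=\varnothing$. For all $s\in B$ and all events $E\ne\varnothing$ and $F$, we require:

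- **(a)** $\varnothing\ne f(s,E)\subseteq E$.
- **(b)** If $s\in E$, then $s\in f(s,E)$.
- **(c)** If $B\cap E\ne\varnothing$, then $f(s,E)\subseteq B\cap E$.
- **(d)** $f(s,E)\cap F\subseteq f(s,E\cap F)$.
- **(e)** If $B_{EF}=\{t\in B:f(t,E)\cap F\ne\varnothing\}$ is non-empty, then:
  - **(e.1)** for $s\in B_{EF}$, $f(s,E\cap F)\subseteq f(s,E)\cap F$;
  - **(e.2)** for $s\notin B_{EF}$, there is $t\in B_{EF}$ with $f(s,E\cap F)\subseteq f(t,E\cap F)$.

A *restricted model* is defined in the same way, except that only truth sets count as events. Every model yields a restricted model by discarding the other values of $f$.

A model of either kind determines the belief set $K=Th(B)$. It also determines a partial contraction function, defined for those $\phi$ with $\Vert\lnot\phi\Vert\ne\varnothing$ by
$$\psi\in K\div\phi\iff B\subseteq\Vert\psi\Vert\ \text{ and }\ f(s,\Vert\lnot\phi\Vert)\subseteq\Vert\psi\Vert\text{ for all }s\in B.\tag{1}$$
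We say that it *represents* an AGM contraction function based on $K$ if $K=Th(B)$ and (1) holds whenever $\Vert\lnot\phi\Vert\ne\varnothing$.

**Proposition 1.**

- **(A)** *In every model, and in every restricted model, $K=Th(B)$ is consistent and deductively closed, and the partial function (1) extends to an AGM contraction function based on $K$.*
- **(B)** *Every AGM contraction function based on a consistent and deductively closed set $K$ is represented by a model.*
- **(C)** *Every such function is also represented by a restricted model in which $\Vert\lnot\phi\Vert\ne\varnothing$ for every non-tautology $\phi$. If $\mathtt{At}$ is finite, this restricted model can be taken to be a model.*

Parts (A) and (B) contain Proposition 1 of [4] as it is stated there. Part (B) turns out to be easy, because a small model has few formulas to account for. The substantial converse is (C). It is also what the construction in the appendix of [4] provides, since the selection function there is defined only on truth sets. We therefore prove both. The next result shows that they cannot in general be combined.

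**Proposition 2.** *Let $\mathtt{At}$ be countably infinite. There is an AGM contraction function, based on a consistent and deductively closed set $K$, such that every (unrestricted) model representing it has $\Vert\lnot\phi\Vert=\varnothing$ for all $\phi\in K$.*

Both propositions are proved in the Appendix.

## 4 Related literature

The closest work is [4], which contains the only earlier proof of the characterization that we know. We keep its two constructions. Our extension in (A) takes the same value, $K\cap Cn(\lnot\phi)$, outside the domain of (1), and our selection function in (C) is the one defined there. We also use the same instance of (K−7) in the converse. What changes is the verification. In [4], the proof of (K−7) has four cases and that of (K−8) has three, and the converse relies on two lemmas about expansions and a series of syntactic derivations. These are not needed here.

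Condition (C2) below is due to Arrow [2]. The connection between rational choice and belief change is well established: see Rott [13] for contraction, and Bonanno [3] for extensions of partial revision functions. Taking the union of selections over the believed states is familiar from belief update [10]. Bonanno [5] treats update and revision in frames like those used here.

The description of contraction as the addition of worlds goes back to Grove [9], and our states of last resort play the part of his outermost sphere. Equations (A1) and (A3) are the set-theoretic forms of the Harper and Levi identities (see [7]). Set-theoretic versions of the postulates appear in [6] and [8]. In particular, (A2) is the pair of postulates defining elementary world contraction in [8].

One could also approach Proposition 1 by assembling these theories: translate between contraction and revision, and then apply representation results such as those of [3, 9]. That route rests on the translation theorems and on the construction of an ordering or a system of spheres. The direct argument below bypasses both.

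The obstruction in Proposition 2 is of a known kind. It is a failure of the limit assumption [11] for a set that no single formula defines. Peppas [12] studies this issue for revision by sets of sentences.

## 5 Conclusion

The contraction determined by a model depends only on the union of the selections made at the believed states. The unions that arise are exactly the choice functions satisfying Arrow's axiom, and this gives a short proof of both directions of Bonanno's theorem. With infinitely many atoms, selections from definable events suffice to represent every AGM contraction on all non-tautologies, whereas requiring selections from all events can make this impossible.

## A Appendix

Fix a space $S$ whose events are either all its subsets or all its truth sets. An *Arrow choice function* assigns to each event $E$ a set $C(E)$ so that, for all events $E$ and $F$:

- **(C1)** $C(E)\subseteq E$, and $C(E)\ne\varnothing$ if $E\ne\varnothing$.
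- **(C2)** If $C(E)\cap F\ne\varnothing$, then $C(E\cap F)=C(E)\cap F$.

**Lemma 1.**

*(i) In a model or restricted model, $C(E)=\bigcup_{s\in B}f(s,E)$ is an Arrow choice function with $C(S)=B$.*

*(ii) Conversely, let $C$ be an Arrow choice function. Take any $s_@\in S$, and put $\mathcal B=S\times C(S)$ and $f(s,E)=C(E)$. Then $\mathcal B$ is serial and (a)–(e) hold.*

*Proof.* (i) Condition (a) gives (C1), and (b) and (c) give $C(S)=B$. Suppose that $C(E)\cap F\neq\varnothing$, that is, $B_{EF}\ne\varnothing$. Applying (e.2), (e.1) and (d) in turn,
$$C(E\cap F)=\bigcup_{s\in B_{EF}}f(s,E\cap F)\subseteq C(E)\cap F\subseteq C(E\cap F).$$

(ii) Seriality and (a) follow from (C1). If $B=C(S)$ meets $E$, then $C(E)=B\cap E$ by (C2), which gives (b) and (c). Conditions (d) and (e.1) are immediate from (C2). Condition (e.2) is vacuous, because $B_{EF}$ is either empty or all of $B$. ∎

In both parts of the lemma, (1) becomes
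$$K\div\phi=Th\big(B\cup C(\Vert\lnot\phi\Vert)\big).\tag{A1}$$

Let $W$ be the space of all truth assignments to $\mathtt{At}$. For $T\subseteq\Phi_0$, let $[T]\subseteq W$ be the set of assignments satisfying $T$. By compactness, $Th([T])=T$ for every deductively closed $T$.

### Proof of Part (A) of Proposition 1

Since $B\neq\varnothing$, the set $K=Th(B)$ is consistent and deductively closed. Take $C$ from Lemma 1(i).

Let $S'$ be the disjoint union of the spaces $S$ and $W$. For each truth set $E$ of $S'$, put
$$C'(E)=\begin{cases}C(E\cap S)&\text{if }E\cap S\ne\varnothing,\\ E&\text{otherwise.}\end{cases}$$
Clearly $C'$ satisfies (C1), and $C'(S')=B$. For (C2), suppose that $C'(E)\cap F\ne\varnothing$. If $E$ misses $S$, both sides of the equation are $E\cap F$. Otherwise $C'(E)\subseteq E\cap S$, so $E\cap F$ meets $S$, and the equation is (C2) for $C$ applied to $E\cap S$ and $F\cap S$.

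Replacing $(S,C)$ by $(S',C')$ does not change the right side of (A1) when $\phi$ fails somewhere in $S$. We make this replacement, drop the primes, and define $K\div\phi$ by (A1) for *every* $\phi$. This extends the given partial function, and now every non-tautology fails at some state.

To check the postulates, write $E=\Vert\lnot\phi\Vert$ and $F=\Vert\lnot\psi\Vert$, so that $\Vert\lnot(\phi\wedge\psi)\Vert=E\cup F$.

**(K−1), (K−2), (K−6).** These are immediate from (A1).

**(K−3).** If $\phi\notin K$, then $E$ meets $B=C(S)$. Hence $C(E)\subseteq B$ by (C2), and $K\div\phi=K$.

**(K−4).** If $\phi$ is not a tautology, then $E\ne\varnothing$. By (C1), $C(E)$ contains a state where $\phi$ fails.

**(K−5).** If $\chi\in K$, then $\phi\to\chi$ holds throughout $B\cup E$, and so belongs to $K\div\phi$.

**(K−7).** A state in $C(E\cup F)$ lies in $E$ or in $F$, hence in $C(E)$ or in $C(F)$ by (C2). Thus a formula true throughout $B\cup C(E)$ and $B\cup C(F)$ is true throughout $B\cup C(E\cup F)$.

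**(K−8).** If $\phi\notin K\div(\phi\wedge\psi)$, then $E$ meets $B=C(S)$ or meets $C(E\cup F)$. By (C2), whichever of these sets it meets contains $C(E)$. Thus $B\cup C(E)\subseteq B\cup C(E\cup F)$, and we apply $Th$. ∎

### Proof of Part (B) of Proposition 1

Take $S=[K]$, which is non-empty, and let $C(E)=E$ for all $E\subseteq S$. Lemma 1(ii) gives a model with $B=S$, so $Th(B)=K$. If $\Vert\lnot\phi\Vert\ne\varnothing$, then $\phi\notin K$, and $K\div\phi=K$ by (K−2) and (K−3). The right side of (A1) is $Th(S)=K$ as well. ∎

### Proof of Part (C) of Proposition 1

Take $S=W$, with the truth sets as events. Every non-tautology fails somewhere in $W$, and if $\mathtt{At}$ is finite then every subset of $W$ is a truth set. Put $B=[K]$ and $M_\phi=[K\div\phi]$. Then $K=Th(B)$ and, by (K−1), $K\div\phi=Th(M_\phi)$. By Lemma 1(ii), it suffices to find an Arrow choice function with $C(W)=B$ that satisfies (A1).

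For every $\phi$,
$$B\subseteq M_\phi\subseteq B\cup\Vert\lnot\phi\Vert.\tag{A2}$$
The first inclusion is (K−2). The second says that $K\div\phi$ and $\phi$ together entail $K$, which follows from (K−5) if $\phi\in K$ and from (K−3) otherwise.

Every event has the form $\Vert\lnot\phi\Vert$, so by (K−6) we may define
$$C(\Vert\lnot\phi\Vert)=M_\phi\cap\Vert\lnot\phi\Vert.\tag{A3}$$
By (A2), $M_\phi=B\cup C(\Vert\lnot\phi\Vert)$, which gives (A1). Postulate (K−4) gives (C1). If $\phi$ is a contradiction, then $\phi\notin K$, so $M_\phi=B$ by (K−2) and (K−3). Hence $C(W)=B$.

For (C2), suppose that $C(E)\cap F\ne\varnothing$. Choose $\phi$ and $\psi$ with
$$\Vert\lnot\phi\Vert=E\cap F,\qquad\Vert\lnot\psi\Vert=E\setminus F.$$
Then $E=\Vert\lnot(\phi\wedge\psi)\Vert$, and our supposition says that $\phi$ fails somewhere in $M_{\phi\wedge\psi}$. So (K−8) and (K−7) give, respectively, the two inclusions
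$$M_\phi\subseteq M_{\phi\wedge\psi}\subseteq M_\phi\cup M_\psi.\tag{A4}$$
To see the second, note that an assignment outside $M_\phi\cup M_\psi$ falsifies some $\alpha\in K\div\phi$ and some $\beta\in K\div\psi$. It therefore falsifies $\alpha\vee\beta$, which belongs to $K\div(\phi\wedge\psi)$ by (K−1) and (K−7).

Now intersect (A4) with $E\cap F$. Since $\psi$ holds throughout $E\cap F$, (A2) gives $M_\psi\cap E\cap F\subseteq B\subseteq M_\phi$. The two ends of the chain therefore coincide, and
$$C(E\cap F)=M_\phi\cap E\cap F=M_{\phi\wedge\psi}\cap E\cap F=C(E)\cap F.$$
This completes the proof of Proposition 1. ∎

### Proof of Proposition 2

List the atoms as $p_0,p_1,\dots$, and consider the space $\mathbb N\cup\{\infty\}$ in which $p_n$ holds only at $n$. Each formula has the same truth value at $\infty$ as at all large $n$. A non-empty truth set $E$ is therefore finite or contains $\infty$, and so has a maximum. Selecting $\{\max E\}$ defines an Arrow choice function on truth sets. Lemma 1(ii) and Part (A) yield an AGM contraction function based on $K=Th(\{\infty\})$ such that, for every $m$,
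$$\lnot p_m\in Th(\{\infty,m+1\})=K\div\lnot(p_m\vee p_{m+1}).\tag{A5}$$

Take any model representing this function. The choice function $C$ of Lemma 1(i) is defined on all its sets of states. Suppose that $E=\bigcup_n\Vert p_n\Vert$ is non-empty. Pick $x\in C(E)$ and $m$ with $x\in\Vert p_m\Vert$, and let $F=\Vert p_m\vee p_{m+1}\Vert$. Since $x\in F\subseteq E$, (C2) gives $x\in C(F)$. By (A1), $\lnot p_m\notin K\div\lnot(p_m\vee p_{m+1})$, contradicting (A5).

Hence all atoms are false at every state of the model. Every state thus satisfies the same formulas as $\infty$, namely those in $K$. ∎

## References

[1] C. Alchourrón, P. Gärdenfors and D. Makinson (1985): On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic* 50, 510–530.

[2] K. J. Arrow (1959): Rational choice functions and orderings. *Economica* 26, 121–127.

[3] G. Bonanno (2009): Rational choice and AGM belief revision. *Artificial Intelligence* 173, 1194–1203.

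[4] G. Bonanno (2023): Characterization of AGM belief contraction in terms of conditionals. *Proceedings of TARK 2023*. arXiv:2307.05629.

[5] G. Bonanno (2025): A Kripke-Lewis semantics for belief update and belief revision. *Artificial Intelligence* 339.

[6] D. Gabbay and K. Schlechta (2008): *Logical tools for handling change in agent-based systems*. arXiv:0811.0074.

[7] P. Gärdenfors (1988): *Knowledge in Flux*. MIT Press.

[8] D. Grimaldi, M. V. Martinez and R. O. Rodriguez (2026): An abstract worlds semantic framework for belief change operators. arXiv:2606.02163.

[9] A. Grove (1988): Two modellings for theory change. *Journal of Philosophical Logic* 17, 157–170.

[10] H. Katsuno and A. Mendelzon (1991): On the difference between updating a knowledge base and revising it. *Proceedings of KR'91*, 387–394.

[11] D. Lewis (1973): *Counterfactuals*. Harvard University Press.

[12] P. Peppas (2004): The limit assumption and multiple revision. *Journal of Logic and Computation* 14, 355–371.

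[13] H. Rott (1993): Belief contraction in the context of the general theory of rational choice. *Journal of Symbolic Logic* 58, 1426–1450.

[14] R. Stalnaker (1968): A theory of conditionals. In N. Rescher (ed.), *Studies in Logical Theory*, Blackwell, 98–112.
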